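# Universal Concretizations of Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear causal model can be implemented by many lower-level models, and Massidda, Magliacane and Bacciu (2024) described this class of concretizations. We ask how far the classes of different abstract models overlap. Can one concrete model implement *every* choice of coefficients on an abstract graph, with only the linear abstraction function changing? We show that it can, and we determine the least size of such a model for every directed acyclic graph. The optimum is attained by a polyforest with unit weights, whose size is given by a formula in the path counts of the abstract graph. With one variable less, almost every choice of coefficients is impossible, even with smooth non-linear mechanisms and abstraction functions. Random dense models attain the same optimum. In particular, a given complete linear model on $b$ variables almost surely abstracts a random complete model on $d$ variables if $d\ge 2^{b-1}$, and almost surely does not otherwise. Prescribing the noise variances as well raises the optimal size to $2^b-1$. At polynomial sizes between $b^{2r-1}$ and $o(b^{2r+1})$, the largest fraction of abstract coefficients that the abstraction function can set freely tends to $1-1/r$.

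## 1 Introduction

A causal abstraction relates a detailed *concrete* Structural Causal Model (SCM) to a smaller *abstract* one, so that interventions at the two levels agree (Rubenstein et al., 2017; Beckers and Halpern, 2019). A common use is to test an explanation. One proposes an abstract model, searches for an abstraction function, and counts success as evidence for the proposal (Geiger et al., 2025). Such evidence is only useful if competing abstract models would have failed. With very expressive non-linear functions they need not fail (Sutter et al., 2025; Fan and Zhang, 2026).

Linear abstraction between linear SCMs is much more restrictive. Massidda et al. (2024) showed that it ties the two sets of coefficients together through a system of block equations. They used these equations to describe the concretizations of one abstract model under one abstraction function. Their description invites a question that, to our knowledge, has not been studied. How large must a concrete model be to belong to the concretization class of every model on a given abstract graph?

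We call such a model a *universal concretization*, and we answer the question exactly. Our contributions are the following.

1. We reduce the problem to graph theory. If some smooth concrete model leaves a set of abstract coefficients free, then so does a unit-weight linear model with no more variables (Theorem 1).
2. We determine the least size of a universal concretization for every abstract graph, and give a greedy algorithm that builds one (Theorem 2).
3. For complete abstract graphs, we determine how many coefficients can be free at smaller sizes (Theorem 3). For every graph, we also find the least size when the noise variances are prescribed (Theorem 4).
4. We characterize the block sizes for which a random dense model concretizes a given abstract model (Theorem 5). Random weights need no more variables than the best designed ones (Corollary 1).

## 2 Background

The abstract graph $G$ is a directed acyclic graph (DAG) on $[b]=\{1,\dots,b\}$ with edge set $\mathcal E$, and $ij$ denotes the edge $i\to j$. Each $M\in\mathbb R^{\mathcal E}$, completed with zeros to a matrix, defines the linear SCM
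$$\mathcal H_M:\quad Y=M^\top Y+U .$$
We call $M$ a *weighting* of $G$ if no edge has coefficient zero.

Paths are directed, and a single vertex counts as a path. We write $m_p$ for the product of the coefficients along a path $p$. The number $P_i$ of paths starting at $i$ satisfies
$$P_i=1+\sum_{j:\,ij\in\mathcal E}P_j. \tag{1}$$
A vertex set is *ancestral* if it contains the parents of its members. A *polyforest* is a DAG whose skeleton has no cycle. "Null" and "almost every" refer to Lebesgue measure.

A concrete model $\mathcal L$ is an acyclic SCM on $d$ real variables with independent real noise terms $E$. We write $\mathcal L(e)$ for its solution at the noise value $e\in\mathbb R^d$, and mark hard interventions by superscripts. The model is *smooth* if its mechanisms are $C^\infty$, and *linear* if $X=W^\top X+E$.

**Definition 1 (Abstraction).** $\mathcal H_M$ *abstracts* $\mathcal L$ if there are disjoint non-empty sets $R_1,\dots,R_b$ of concrete variables, smooth maps $\tau_j:\mathbb R^{R_j}\to\mathbb R$, and a surjection $\gamma:\mathbb R^d\to\mathbb R^b$ such that
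$$\tau\big(\mathcal L^{R_J\gets v}(e)\big)=\mathcal H_M^{Y_J\gets\tau_J(v)}\big(\gamma(e)\big) \tag{2}$$
for all $J\subseteq[b]$, all values $v$ of $R_J=\bigcup_{j\in J}R_j$, and all $e$. The members of the sets $R_j$ are the *relevant* variables, and the abstract noise is $U=\gamma(E)$. This is a **T**-*abstraction* if $\mathcal L$ is linear and $\tau_j(x)=t_j^\top x$, where $t_j\in\mathbb R^{R_j}$ has no zero entry.

Interventions in (2) act on whole relevant sets, as in the sufficiency proof of Massidda et al. (2024, Theorem 3). Some restriction is necessary: admitting all concrete interventions forces each linear $\tau_j$ to depend on a single variable (Fan and Zhang, 2026, Proposition 4.1).

Let $W_{ij}$ be the submatrix of weights from $R_i$ to $R_j$, and let $s_j=(I-W_{jj})^{-1}t_j$. We use the following case of the criterion of Massidda et al. (2024, Theorem 3); see also Fan and Zhang (2026, Theorem 7).

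**Lemma 1 (Block Equations).** Let $\mathcal L$ be linear. Suppose that, for each $j$, every parent of a variable in $R_j$ lies in $R_j$ or in some $R_i$ with $m_{ij}\ne0$. If $W_{ij}s_j=m_{ij}t_i$ for all $ij\in\mathcal E$, then $\mathcal H_M$ is a **T**-abstraction of $\mathcal L$ with $\gamma_j(e)=s_j^\top e_{R_j}$.

*Proof.* See Appendix B.1.

We call such an abstraction *proper* if, in addition, no $s_j$ has a zero entry. The abstract noise terms are then independent. Moreover, the total effect of a variable in $R_i$ on $Y_k$ is a non-zero multiple of the total effect of $Y_i$ on $Y_k$, so the abstraction introduces no cancellation. All our constructions are proper, while none of our lower bounds assumes properness.

## 3 Theory of Universal Concretization

We first turn the freedom in the abstract coefficients into a property of a graph (Section 3.1). We then treat the case where all coefficients are free (Section 3.2) and the case where only some are (Section 3.3). Finally, we add the noise variances (Section 3.4).

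### 3.1 Free Edges and Unfoldings

Rescaling the abstract variables can set the coefficients on any spanning forest of $G$. The following example shows freedom that rescaling does not explain.

**Example 1 (Arbitrary Mediation).** Let $\mathcal L$ have unit-weight edges $X_1\to X_2\to X_3$ and $X_1\to X_4$. For non-zero $\alpha,\beta,\kappa$, put
$$Y_1=X_1,\qquad Y_2=\alpha X_2,\qquad Y_3=\alpha\beta X_3+\kappa X_4 .$$
By Lemma 1, this is a proper **T**-abstraction with $m_{12}=\alpha$, $m_{23}=\beta$ and $m_{13}=\kappa$. The ratio $\kappa/(\alpha\beta)$ of the direct to the mediated effect does not depend on units. It takes every non-zero value, although the concrete model and the relevant sets never change.

**Definition 2 (Free Edges).** Consider all weightings $M$ of $G$ such that $\mathcal H_M$ abstracts $\mathcal L$ with at most $n$ relevant variables. A set $F\subseteq\mathcal E$ is *free for $\mathcal L$ with budget $n$* if the restrictions of these weightings to $F$ do not form a null subset of $\mathbb R^F$.

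The relevant sets may vary with $M$, and $\mathcal L$ may have any number of further variables. The concrete graph in Example 1 has the following structure.

**Definition 3 (Unfolding).** An *unfolding* of $G$ is a finite DAG $\Gamma$ with a surjection $\pi$ from its vertices to $[b]$ that maps the children of each vertex $x$ bijectively onto the children of $\pi(x)$. We write $|\Gamma|$ for its number of vertices and $\mathcal L_\Gamma$ for the linear SCM with weight one on each of its edges.

The *signature* of a closed walk in the skeleton of $\Gamma$ is the vector $z\in\mathbb Z^{\mathcal E}$ in which $z_{ij}$ counts the forward minus the backward crossings of edges above $ij$. Let $Z(\Gamma)\subseteq\mathbb R^{\mathcal E}$ be the real span of all signatures. Its elements are circulations of $G$, so no non-zero element is supported on a forest. We identify $\mathbb R^F$ with the vectors supported on $F$.

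Each signature gives one multiplicative condition on the abstract coefficients.

**Lemma 2 (Unit Weights).** If a weighting $M$ satisfies $\prod_{ij}m_{ij}^{z_{ij}}=1$ for every signature $z$ of $\Gamma$, then $\mathcal H_M$ is a proper **T**-abstraction of $\mathcal L_\Gamma$ with $R_j=\pi^{-1}(j)$.

*Proof.* See Appendix B.2.

To compare arbitrary models with unfoldings, we first differentiate (2). The resulting matrices have entries in a countable field that does not depend on the abstract model.

**Lemma 3 (Linearization).** Every smooth $\mathcal L$ admits a countable field $K\subset\mathbb R$ with the following property. Whenever $\mathcal H_M$ abstracts $\mathcal L$ with relevant sets $R_j$, there are matrices $A_{ij}\in K^{R_i\times R_j}$ and non-zero vectors $t_j\in\mathbb R^{R_j}$ such that
$$A_{ij}t_j=m_{ij}t_i\qquad\text{for all }ij\in\mathcal E. \tag{3}$$
For a **T**-abstraction, the $t_j$ are those of Definition 1.

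*Proof.* See Appendix B.3.

We then use a valuation to replace the span of the entries of each $t_j$ by a finite set. These sets form an unfolding.

**Lemma 4 (Degeneration).** Let $K\subset\mathbb R$ be a field. Suppose that (3) holds for a weighting $M$, matrices over $K$, and non-zero vectors $t_j\in\mathbb R^{N_j}$. If the coefficients $(m_a)_{a\in F}$ are algebraically independent over $K$, then some unfolding satisfies $|\Gamma|\le\sum_jN_j$ and $Z(\Gamma)\cap\mathbb R^F=\{0\}$.

*Proof.* See Appendix B.4.

**Theorem 1 (Graphical Reduction).** A set $F\subseteq\mathcal E$ is free with budget $n$ for some smooth SCM if and only if some unfolding satisfies
$$|\Gamma|\le n\qquad\text{and}\qquad Z(\Gamma)\cap\mathbb R^F=\{0\}.$$
In that case, proper **T**-abstractions of $\mathcal L_\Gamma$ attain every vector of positive coefficients on $F$.

*Proof.* See Appendix B.5.

### 3.2 Size of a Universal Concretization

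We now take $F=\mathcal E$, so all signatures must vanish. They do when $\Gamma$ is a polyforest. The basic example is the *path tree* of a vertex $j$. Its vertices are the paths starting at $j$, each path points to its one-edge extensions, and $\pi$ returns the endpoint.

To obtain a polyforest unfolding of all of $G$, we keep a forest of abstract edges and redirect each remaining edge $ij$ to a new copy of the path tree of $j$.

**Definition 4 (Universal Size).** With $\Phi$ ranging over the subsets of $\mathcal E$ whose skeleton has no cycle, let
$$u(G)=b+\min_{\Phi}\sum_{ij\in\mathcal E\setminus\Phi}P_j .$$

> **Algorithm 1: Universal Concretization**
>
> 1. Compute the path counts $P_j$ from (1).
> 2. Scan the edges $ij$ by decreasing $P_j$, and put an edge in $\Phi$ if it closes no undirected cycle.
> 3. Start from $\Gamma=([b],\Phi)$. For each $ij\notin\Phi$, add a copy of the path tree of $j$ and an edge from $i$ to its root.
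> 4. Given any weighting $M$, set $t_x=1$ at one vertex per component of $\Gamma$. Extend $t$ by requiring $t_y=m_{ij}t_x$ on each edge $x\to y$ above $ij$.

Only the last step depends on $M$. Optimality needs an argument, because an unfolding can have cycles whose signatures cancel, and such cycles might save vertices. The next lemma shows that they never do. Let $G_\theta$ be the subgraph induced by $\{i:P_i\ge\theta\}$, and let $c(\cdot)$ count connected components.

**Lemma 5 (Optimal Unfolding).** Every unfolding with $Z(\Gamma)=\{0\}$ has at least $u(G)$ vertices. Algorithm 1 attains this bound, and
$$u(G)=\sum_{\theta=1}^{\infty}c(G_\theta).$$

*Proof.* See Appendix B.6.

This gives our main result.

**Theorem 2 (Universal Concretization).** Let $G$ be any DAG.

1. There is a unit-weight linear SCM on a polyforest with $u(G)$ variables that has $\mathcal H_M$ as a proper **T**-abstraction for every weighting $M$ of $G$. The relevant sets do not depend on $M$.
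2. For every smooth SCM $\mathcal L$, the weightings $M$ such that $\mathcal H_M$ abstracts $\mathcal L$ with fewer than $u(G)$ relevant variables form a null set.

*Proof.* The first claim follows from Lemmas 2 and 5. The second follows from Theorem 1 with $F=\mathcal E$ and Lemma 5. ∎

**Example 2 (Universal Sizes).**

| Abstract graph | $u(G)$ |
|---|---|
| Polyforest | $b$ |
| $k$ causes, each pointing to $\ell$ effects | $k\ell+1$ |
| DAG with a single source $i$ | $P_i$ |
| Complete DAG | $2^{b-1}$ |
| Complete DAG without the edge $1\to2$, for $b\ge3$ | $3\cdot2^{b-3}$ |

Ill-conditioning does not account for this freedom. If all abstract coefficients are $\pm1$, then so are all the entries $t_x$ produced by Algorithm 1.

Theorem 2 also limits what can be learned. For a universal concretization, no amount of observational or interventional concrete data excludes any weighting, even when the abstract graph and the relevant sets are known. Information about the abstract variables, such as the paired samples of Abs-LiNGAM (Massidda et al., 2024), is then indispensable.

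### 3.3 Concrete Models of Polynomial Size

Since $u(G)$ can be exponential, one might hope that smaller concrete models determine most abstract coefficients. We test this on the complete DAG with order $1<\dots<b$, and call the path $1\to2\to\dots\to b$ its *spine*. For $n\ge b$, let $f(b,n)$ be the largest size of an edge set that is free with budget $n$ for some smooth SCM.

**Theorem 3 (Partial Freedom).**

1. $f(b,n)$ is the largest number of edges in a subgraph of the complete DAG that contains the spine and has at most $n$ paths starting at $1$.
2. Fix an integer $r\ge1$. If $n\ge b^{2r-1}$ and $n=o(b^{2r+1})$ as $b\to\infty$, then
$$f(b,n)\Big/\binom b2\longrightarrow 1-\frac1r .$$

*Proof.* See Appendix B.7.

Thus $o(b^3)$ relevant variables leave only a vanishing fraction of the coefficients free. With $b^3$ variables one half can be free, and with $b^5$ two thirds. Going from $b^3$ to $b^4$ gains nothing in the limit.

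### 3.4 Abstract Noise Variances

So far the abstract noise has been whatever $\gamma$ produces. To reproduce the interventional distributions of a centred Gaussian abstract model, we must also match its variances $\sigma_j=\operatorname{Var}(U_j)$. The optimal size becomes the total number of paths, $\bar u(G)=\sum_iP_i$.

**Theorem 4 (Gaussian Universality).**

1. For every compact set $C\subset\mathbb R^{\mathcal E}\times(0,\infty)^b$, some linear Gaussian SCM on $\bar u(G)$ variables attains every $(M,\sigma)\in C$ through a proper **T**-abstraction.
2. For every linear SCM with finite noise variances, the pairs $(M,\sigma)$ attained by **T**-abstractions with fewer than $\bar u(G)$ relevant variables form a null set.

*Proof.* See Appendix B.8.

The first claim allows zero coefficients. One model on $2^b-1$ variables therefore concretizes all centred linear Gaussian SCMs on $b$ variables within a given compact parameter range, whatever their graph.

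## 4 Random Concrete Models

The polyforest of Algorithm 1 is highly structured, but dense models are universal without any tuning. Fix disjoint sets $B_j$ of sizes $N_j\ge1$, and any DAG inside each of them. A *block model* is a linear SCM whose graph consists of these inner edges and of all edges from $B_i$ to $B_j$ for $ij\in\mathcal E$. For an ancestral set $J$, let
$$\delta(J)=\sum_{j\in J}\Big(N_j-\sum_{i:\,ij\in\mathcal E}N_i\Big).$$
This is the number of unknowns minus the number of equations in the part of (3) inside $J$.

**Theorem 5 (Generic Concretization).** Let $M$ be any weighting of $G$.

1. If $\delta(J)\ge1$ for every non-empty ancestral $J$, then $\mathcal H_M$ is a proper **T**-abstraction of almost every block model, with $R_j=B_j$.
2. Otherwise, for almost every block model, $\mathcal H_M$ is not a **T**-abstraction with $R_j=B_j$.

*Proof.* See Appendix B.9.

Consequently, random weights meet the lower bound of Theorem 2.

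**Corollary 1 (Sharp Threshold).**

1. Let $N_j=|\pi^{-1}(j)|$ for the output of Algorithm 1, so that $\sum_jN_j=u(G)$. Almost every block model has $\mathcal H_M$ as a proper **T**-abstraction for almost every weighting $M$.
2. Fix any weighting $M$ of the complete DAG on $b$ vertices. Draw $W$ from any density on the strictly upper-triangular $d\times d$ matrices. If $d\ge2^{b-1}$, then almost surely $\mathcal H_M$ is a proper **T**-abstraction of the resulting model. If $d<2^{b-1}$, then almost surely it is not a **T**-abstraction for any choice of relevant sets.

*Proof.* See Appendix B.10.

For instance, a random complete model on 16 variables almost surely supports any fully connected linear explanation on 5 variables whose coefficients were chosen in advance. A random complete model on 15 variables almost surely does not.

## 5 Related Works

The closest work is that of Massidda et al. (2024), which supplies the block equations and varies the concrete model while $M$ and **T** stay fixed. We fix the concrete model and vary the other two. Janzing et al. (2018) already found many consistent cause–effect pairs of linear macro-variables in time series. With a single abstract edge, however, the value of its coefficient is a matter of units.

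Méloux et al. (2025) show that several explanations can fit one neural network. Sutter et al. (2025) prove that unrestricted non-linear alignments can match networks to arbitrary algorithms. Fan and Zhang (2026) give an edgeless model on $2b$ variables that has an abstraction with each DAG on $b$ vertices, using overlapping relevant sets. Our results show that universality survives with linear maps, disjoint relevant sets and no cancellation, and they give its exact cost.

In the opposite direction, uniqueness results use a known target (Kekić et al., 2023), a known subset of abstract variables (Massidda et al., 2026), or anchor variables (Saulus et al., 2026). They do not conflict with ours. For a **T**-abstraction, once the relevant sets and the vectors $t_j$ of all abstract sinks are fixed, (3) determines the other vectors up to scale.

Several tools come from algebra. Equation (3) embeds a quiver representation with one-dimensional spaces into a fixed representation. In that language, path trees are the standard injective representations, and polyforest unfoldings are related to tree modules and coverings (Ringel, 1998; Weist, 2010). The quantity $\delta$ is a value of the Euler form, and Theorem 5 is an elementary relative of results on general representations (Schofield, 1992; Crawley-Boevey, 1996). Bounding size by the independence of path monomials recalls Nisan (1991). Replacing a vector space by its set of valuations is the device behind Newton–Okounkov bodies (Kaveh and Khovanskii, 2012), and the second step of Algorithm 1 is Kruskal's algorithm. We know of no earlier determination of $u(G)$ or $f(b,n)$ in either literature.

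## 6 Conclusion

Every DAG has a universal concretization, and its least size is $u(G)$. With fewer relevant variables, a concrete model excludes almost every choice of abstract coefficients. At that size, a polyforest excludes none, and a random block model excludes almost none. For complete graphs, any fixed fraction below one of the coefficients can already be free at polynomial size.

Our lower bounds concern exact abstraction with disjoint relevant sets. We leave open how much smaller a universal concretization can be when an abstraction error is tolerated.

# Appendix

Appendix A collects the notation, and Appendix B contains the proofs in the order of the statements.

## A Glossary

| Notation | Meaning |
|---|---|
| $G,\ \mathcal E,\ b$ | Abstract graph, its edges, its number of vertices |
| $M,\ W$ | Abstract and concrete coefficients |
| $R_j$ | Relevant variables of $Y_j$ |
| $t_j,\ s_j$ | Endogenous and exogenous abstraction vectors |
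| $P_i$ | Number of paths starting at $i$ |
| $\Gamma,\ \pi$ | An unfolding and its projection to $G$ |
| $Z(\Gamma)$ | Span of the signatures of $\Gamma$ |
| $u(G),\ \bar u(G)$ | Universal sizes without and with prescribed variances |

## B Proofs

### B.1 Lemma 1 (Block Equations)

Let $x=\mathcal L^{R_J\gets v}(e)$ and $y_j=t_j^\top x_{R_j}$. For $j\in J$, the value $y_j$ is the one assigned by the abstract intervention. For $j\notin J$, no variable of $R_j$ is intervened on, so
$$x_{R_j}=(I-W_{jj}^\top)^{-1}\Big(\sum_{i:\,ij\in\mathcal E}W_{ij}^\top x_{R_i}+e_{R_j}\Big).$$
Hence
$$y_j=\sum_{i:\,ij\in\mathcal E}(W_{ij}s_j)^\top x_{R_i}+s_j^\top e_{R_j}=\sum_im_{ij}y_i+\gamma_j(e).$$
So $y$ is the unique solution of the intervened abstract model. The map $\gamma$ is onto because the $s_j$ are non-zero and the $R_j$ are disjoint. ∎

### B.2 Lemma 2 (Unit Weights)

Set $t_x=1$ at one vertex of each component. Extend $t$ along walks, multiplying by $m_{ij}$ when an edge above $ij$ is crossed forward and dividing when it is crossed backward. The hypothesis makes the result independent of the walk. All entries are non-zero, and $t_y=m_{ij}t_x$ on every edge $x\to y$ above $ij$.

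Since $W_{jj}=0$, we have $s_j=t_j$. Each $x\in R_i$ has exactly one child $y\in R_j$ when $ij\in\mathcal E$, so $(W_{ij}s_j)_x=t_y=m_{ij}t_x$. Lemma 1 applies. ∎

### B.3 Lemma 3 (Linearization)

Fix disjoint sets $R_1,\dots,R_b$. Let $\phi_j(v,e)$ be the value of $R_j$ when every other $R_i$ is set to $v_i$. This map is smooth. For $e\in\mathbb Q^d$, let $A_{ij}(e)$ be the transposed Jacobian of $\phi_j$ with respect to $v_i$, evaluated at $v_k=\mathcal L(e)_{R_k}$ for all $k\ne j$. Let $K$ be the field generated by the entries of all these matrices, over all choices of the sets and of $e\in\mathbb Q^d$. It is countable.

Now consider an abstraction. The smooth map $\tau\circ\mathcal L=\mathcal H_M\circ\gamma$ is onto $\mathbb R^b$, so by Sard's theorem it has a regular point. At such a point $e$, all the gradients
$$t_j=\nabla\tau_j\big(\mathcal L(e)_{R_j}\big)$$
are non-zero. This condition is open, so it holds at some $e\in\mathbb Q^d$.

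Taking $J=[b]\setminus\{j\}$ in (2) gives
$$\tau_j\big(\phi_j(v,e)\big)=\sum_{i\neq j}m_{ij}\tau_i(v_i)+\gamma_j(e). \tag{4}$$
Differentiate with respect to $v_i$ at $v_k=\mathcal L(e)_{R_k}$. Setting variables to the values they already have changes nothing, so $\phi_j(v,e)=\mathcal L(e)_{R_j}$ at this point. The chain rule yields $A_{ij}(e)t_j=m_{ij}t_i$. ∎

### B.4 Lemma 4 (Degeneration)

A valuation maps the non-zero elements of a field to an ordered abelian group, with $\nu(xy)=\nu(x)+\nu(y)$ and $\nu(x+y)\ge\min\{\nu(x),\nu(y)\}$. Equality holds in the second relation when $\nu(x)\neq\nu(y)$. Chevalley's theorem states that a valuation extends to every extension field, possibly with a larger value group (Engler and Prestel, 2005, Section 3.1).

For a non-zero polynomial in $(m_a)_{a\in F}$ over $K$, let $\nu$ be its lexicographically least exponent vector. By algebraic independence, this defines a valuation on $K(m_a:a\in F)$. It vanishes on $K\setminus\{0\}$, and the values $\nu(m_a)$ for $a\in F$ are independent over $\mathbb Z$. Extend it to $\mathbb R$.

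Let $V_j\subset\mathbb R$ be the $K$-span of the entries of $t_j$. By (3),
$$m_{ij}V_i\subseteq V_j\qquad\text{for all }ij\in\mathcal E. \tag{5}$$
Put $D_j=\nu(V_j\setminus\{0\})$. Elements with distinct valuations are linearly independent over $K$, so $1\le|D_j|\le N_j$. By (5), $D_i+\nu(m_{ij})\subseteq D_j$.

Let $\Gamma$ have the vertices $(j,\alpha)$ with $\alpha\in D_j$ and the edges
$$(i,\alpha)\to\big(j,\alpha+\nu(m_{ij})\big)\qquad\text{for }ij\in\mathcal E .$$
This is an unfolding with at most $\sum_jN_j$ vertices. A closed walk returns to the same second coordinate. Hence every signature $z$, and every integer combination of signatures, satisfies $\sum_az_a\nu(m_a)=0$.

Suppose that $Z(\Gamma)\cap\mathbb R^F\ne\{0\}$. Both subspaces are spanned by integer vectors, so after clearing denominators some non-zero integer combination of signatures is supported on $F$. This contradicts the independence of the values $\nu(m_a)$ for $a\in F$. ∎

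### B.5 Theorem 1 (Graphical Reduction)

*Necessity.* Let $F$ be free for $\mathcal L$ with budget $n$, and take $K$ from Lemma 3. There are countably many non-zero polynomials over $K$, and each has a null zero set. Some abstraction with at most $n$ relevant variables therefore has coefficients on $F$ that are algebraically independent over $K$. Lemmas 3 and 4 give the unfolding.

*Sufficiency.* Project $Z(\Gamma)^\perp$ to $\mathbb R^F$. The orthogonal complement of the image within $\mathbb R^F$ is $Z(\Gamma)\cap\mathbb R^F=\{0\}$, so the projection is onto. For each $\mu\in Z(\Gamma)^\perp$, the weighting $m_a=\exp(\mu_a)$ satisfies Lemma 2. These weightings attain every positive vector on $F$. ∎

### B.6 Lemma 5 (Optimal Unfolding)

*Step 1: removing cycles.* We show that every unfolding with $Z(\Gamma)=\{0\}$ can be replaced by a polyforest unfolding with no more vertices. We use induction on the number of vertices of $G$, the empty graph being trivial.

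Choose a source $i$ of $G$. The vertices above $i$ have no parents, so we may delete all of them except one, called $x$. What remains is an unfolding whose signatures vanish. Each edge leaving $x$ is now the only edge above the corresponding edge of $G$.

No connected component of $\Gamma-x$ contains two children of $x$. Otherwise, a closed walk would cross one of the edges leaving $x$ exactly once, and its signature would be non-zero.

Let $\Lambda$ be a component of $\Gamma-x$. It contains all children of its vertices. Hence $\pi(\Lambda)$ is closed under taking children in $G$, and $\Lambda$ is an unfolding of the subgraph induced by $\pi(\Lambda)$. Its signatures vanish, and this subgraph omits $i$. By induction, we can replace $\Lambda$ by a polyforest unfolding $\Lambda'$ of the same subgraph with $|\Lambda'|\le|\Lambda|$. If $x$ had a child $y\in\Lambda$, we join $x$ to any vertex of $\Lambda'$ above $\pi(y)$.

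After all replacements we have an unfolding of $G$. It is a polyforest, because $x$ has at most one edge to each $\Lambda'$.

*Step 2: counting vertices.* Let $\Gamma$ be a polyforest unfolding. For an integer $\theta\ge1$, let $\Gamma_\theta$ be induced by the vertices $x$ with $P_{\pi(x)}\ge\theta$. Path counts decrease along edges. So a vertex $x$ belongs to exactly $P_{\pi(x)}$ of these graphs, and an edge $x\to y$ to exactly $P_{\pi(y)}$.

In a forest, the number of components is the number of vertices minus the number of edges. By (1),
$$\sum_\theta c(\Gamma_\theta)=\sum_x\Big(P_{\pi(x)}-\sum_{y:\,x\to y}P_{\pi(y)}\Big)=|\Gamma| .$$
The map $\pi$ sends $\Gamma_\theta$ onto the vertices of $G_\theta$ and preserves edges, so $c(\Gamma_\theta)\ge c(G_\theta)$. Thus $|\Gamma|\ge\sum_\theta c(G_\theta)$.

*Step 3: evaluating the sum.* Algorithm 1 scans the edges of $G_\theta$ before all others. Its set $\Phi$ therefore restricts to a spanning forest of every $G_\theta$. Counting as above and using (1),
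$$\sum_\theta c(G_\theta)=\sum_iP_i-\sum_{ij\in\Phi}P_j=b+\sum_{ij\notin\Phi}P_j\ge u(G).$$
Conversely, a minimizer in Definition 4 yields a polyforest unfolding with $u(G)$ vertices, so Step 2 gives $u(G)\ge\sum_\theta c(G_\theta)$. Equality holds throughout, and all three claims follow. ∎

### B.7 Theorem 3 (Partial Freedom)

*First claim, upper bound.* Let $F_0$ be free with budget $n$, and take $\Gamma$ from Theorem 1. The condition $Z(\Gamma)\cap\mathbb R^F=\{0\}$ says that the unit vectors indexed by $F$ are independent in $\mathbb R^{\mathcal E}/Z(\Gamma)$. It holds for $F_0$. It also holds for the spine, which supports no non-zero circulation. Extend the spine to a set $F$ that indexes a basis of the quotient. Then $|F|\ge|F_0|$.

Fix a vertex $x$ above $1$. Each path in $F$ starting at $1$ lifts uniquely to a path starting at $x$. If two distinct paths had lifts with the same endpoint, they would give a non-zero signature supported on $F$. Hence there are at most $|\Gamma|\le n$ such paths.

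*First claim, lower bound.* Let $F$ contain the spine, and let $F'$ consist of its other edges. Let the vertices of $\Gamma$ be the pairs $(j,Q)$, where $Q$ is the set of $F'$-edges on some path from $1$ to $j$ in the complete DAG. For all $i<j$, add the edges
$$(i,Q)\to\big(j,\;Q\cup(\{ij\}\cap F')\big).$$
This is an unfolding. The gaps around the edges of $Q$ can be filled along the spine in exactly one way, so $|\Gamma|$ is the number of paths in $F$ starting at $1$.

Along any walk, the indicator vector of $Q$ changes by the signed crossing counts of the edges in $F'$. All signatures therefore vanish on $F'$. An element of $Z(\Gamma)\cap\mathbb R^F$ is then a circulation supported on the spine, so it is zero. By Theorem 1, $F$ is free with budget $|\Gamma|$.

*Second claim, lower bound.* Split $[b]$ into $r$ intervals whose sizes differ by at most one. Let $F$ consist of the spine and all edges between different intervals, so $|F|=(1-1/r+o(1))\binom b2$.

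A path in $F$ starting at $1$ is determined by its endpoint and by the edge, if any, through which it leaves each of the first $r-1$ intervals. There are thus at most $b\,(b^2)^{r-1}\le n$ such paths.

*Second claim, upper bound.* Let $F$ contain the spine and have at most $n$ paths starting at $1$. Fix $\eta\in(0,1)$ and set aside the last $\lceil\eta b\rceil$ vertices. Scan the others from left to right, closing the current interval as soon as it contains at least $\eta b^2$ non-spine edges of $F$.

Suppose that $r$ intervals are closed. Choose one such edge in each, choose an endpoint among the vertices set aside, and connect these along the spine. This gives at least $\eta^{r+1}b^{2r+1}$ distinct paths, which exceeds $n$ for large $b$.

The scanned vertices therefore form at most $r$ intervals, each containing at most $\eta b^2+b$ non-spine edges of $F$. At most $(1-1/r)b^2/2$ pairs of vertices lie in different intervals. Adding the spine and the edges incident to the vertices set aside gives
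$$|F|\le\Big(1-\frac1r\Big)\frac{b^2}2+r(\eta b^2+b)+b+\lceil\eta b\rceil b .$$
Divide by $\binom b2$, let $b\to\infty$, and then let $\eta\to0$. ∎

### B.8 Theorem 4 (Gaussian Universality)

Write $i(p)$ for the first vertex of a path $p$.

*First claim.* Take the disjoint union of the path trees of all vertices, with unit weights. It has $\bar u(G)$ variables. Give them centred Gaussian noise, with variance $1$ at the roots and $\varepsilon$ elsewhere.

Given $M$ and positive numbers $c_1,\dots,c_b$, put $t_p=c_{i(p)}m_p$. Let $R_j$ consist of the paths ending at $j$ with $m_p\ne0$. This set contains the one-vertex path. The parent of a relevant variable is relevant, and $t_{p'}=m_{ij}t_p$ whenever $p'$ extends $p$ by $ij$. Lemma 1 therefore gives a proper **T**-abstraction, with
$$\operatorname{Var}(U_j)=c_j^2+\varepsilon\sum_pc_{i(p)}^2m_p^2 .$$
The sum ranges over the paths that end at $j$ and have at least one edge.

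By compactness, we can choose $\varepsilon>0$ such that $\varepsilon\sum_p\sigma_{i(p)}m_p^2<\sigma_j$ for all $j$ and all $(M,\sigma)\in C$. The equations $\operatorname{Var}(U_j)=\sigma_j$ can then be solved in topological order, with $0<c_j^2\le\sigma_j$ at each step.

*Second claim.* Setting $v=0$ in (4) gives $\gamma_j(e)=t_j^\top\phi_j(0,e)$. Hence $\sigma_j=t_j^\top\Sigma_jt_j$, where the covariance matrix $\Sigma_j$ of $\phi_j(0,E)$ depends only on $\mathcal L$ and the relevant sets. Adjoin the entries of all these matrices to the field $K$ of Lemma 3, which remains countable.

If the attained pairs do not form a null set, then one of them has coordinates that are algebraically independent over $K$. We replace $\sigma_1,\dots,\sigma_b$ in this family, one at a time, by entries $\xi_j$ of $t_j$, keeping the family independent. This is possible: if every entry of $t_j$ were algebraic over the field generated by $K$ and the other current members, then $\sigma_j$ would be too.

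By (5), $m_p\xi_{i(p)}\in V_j$ for every path $p$ ending at $j$. These are distinct monomials in algebraically independent numbers, so they are linearly independent over $K$. Thus $|R_j|\ge\dim_KV_j$ is at least the number of paths ending at $j$. Summing over $j$ gives at least $\bar u(G)$ relevant variables, a contradiction. ∎

### B.9 Theorem 5 (Generic Concretization)

Put $A_{ij}=W_{ij}(I-W_{jj})^{-1}$. By Lemma 1 and (4), a **T**-abstraction with $R_j=B_j$ is the same as a solution of (3) with no zero entry. Replacing each $W_{ij}$ by $A_{ij}$, while keeping the inner weights, is a diffeomorphism of the parameter space. We may therefore work in these coordinates. All sets below are semialgebraic, hence measurable.

*First claim.* View (3) as a homogeneous linear system in $t$. It has a column for each concrete variable, and a row $(x,j)$ for each $ij\in\mathcal E$ and $x\in B_i$. This row has the constant $-m_{ij}$ in column $x$ and its own independent parameters in the columns of $B_j$. We call $j$ its *label*.

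The *surplus* of a set of rows is the number of columns they meet minus the number of rows. Take a non-empty set of rows. If it already meets all of $B_j$, adding a row with label $j$ does not increase its surplus. We can thus add all rows whose labels already occur. The set then meets all of $B_i$ for each parent $i$ of these labels, and we repeat.

We end with all rows whose labels lie in a non-empty ancestral set $J$, and these meet exactly the columns $\bigcup_{j\in J}B_j$. The final surplus is $\delta(J)\ge1$, so the initial surplus was at least one.

Delete any one column. By Hall's marriage theorem, the rows can still be matched to distinct columns that they meet. The corresponding maximal minor is a non-zero polynomial in the parameters. Indeed, each parameter occurs once and each row has only one non-zero constant, so different matchings contribute different monomials.

For almost every $A$, each column therefore lies in the span of the others. The kernel is then contained in no coordinate hyperplane, so it has a vector $t$ with no zero entry.

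For fixed $A$ and $t$, each entry of $s_j=(I-W_{jj})^{-1}t_j$ is a polynomial in the inner weights. It is non-zero at $W_{jj}=0$, and hence almost everywhere. Fubini's theorem gives properness for almost every block model.

*Second claim.* Let $J$ be non-empty and ancestral with $\delta(J)\le0$. Let $q$ be the total number of entries in the matrices $A_{ij}$ with $j\in J$. For fixed non-zero vectors $(t_j)_{j\in J}$, the rows with labels in $J$ are affine equations with non-zero linear parts on disjoint sets of these entries. The set of solutions $(A,t)$ thus has dimension $q+\delta(J)\le q$.

Scaling $t$ shows that each non-empty fibre of the projection to $A$ has dimension at least one. For a semialgebraic map whose non-empty fibres all have dimension at least one, the image has smaller dimension than the domain (van den Dries, 1998, Chapter 4). The image therefore has dimension less than $q$, and is null. ∎

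### B.10 Corollary 1 (Sharp Threshold)

*First claim.* For these sizes, $\delta(J)$ is the number of vertices minus the number of edges of the non-empty polyforest induced by $\pi^{-1}(J)$. It is therefore at least one. Apply Theorem 5 and Fubini's theorem.

*Second claim, $d\ge2^{b-1}$.* Use consecutive blocks with $N_1=1$ and $N_j=2^{j-2}$ for $j\ge2$, and add any remaining variables to the last block. The ancestral sets are the initial intervals of $[b]$, and each non-empty one has $\delta\ge1$. Theorem 5 applies.

*Second claim, $d<2^{b-1}$.* There are finitely many choices of relevant sets, so fix one. For relevant $x<y$, let $\bar w_{xy}$ be the sum of the weight products over all paths from $x$ to $y$ whose interior vertices are irrelevant. This equals $w_{xy}$ plus a polynomial in the weights incident to irrelevant variables. Hence $\bar W$ has a density on the strictly upper-triangular matrices indexed by the relevant variables.

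Eliminating the irrelevant variables shows that the matrices in (3) are $A_{ij}=\bar W_{ij}(I-\bar W_{jj})^{-1}$. Let $\Omega$ be the semialgebraic set of pairs $(\bar W,M')$, with $M'$ a weighting, for which (3) has a solution with all $t_j\ne0$.

For fixed $\bar W$, let $K$ be the countable field generated by its entries. Since $d<2^{b-1}=u(G)$, Lemmas 4 and 5 show that every $M'$ with $(\bar W,M')\in\Omega$ has algebraically dependent coordinates over $K$. These $M'$ form a null set. By Fubini's theorem, the slice $\Omega_{M'}=\{\bar W:(\bar W,M')\in\Omega\}$ is null for some weighting $M'$.

Multiplying $\bar W_{ij}$ by $m_{ij}/m'_{ij}$ for all $i<j$ is a linear bijection that maps $\Omega_{M'}$ onto $\Omega_M$. Thus $\Omega_M$ is null as well, and $\bar W$ avoids it almost surely. ∎
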